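# Counting the Assignments Changed by Historical Borrowing: Logarithmic and Power Laws for Kernel Biased Coin Designs

Claude

*Autonomous unpublished manuscript*

**Summary.** When historical controls guide sequential randomization, some participants receive a treatment they would not otherwise have received. We ask how many. We run the RADISH design and its concurrent-only counterpart on the same $N$ participants with the same random numbers, and count the $J_N$ assignments that differ. The answer depends on whether the smoothing kernel is positive definite. For the Gaussian kernel and at least one continuous covariate, $J_N$ is almost surely of exact order $\log N$. At a given bandwidth, the constants do not depend on the amount borrowed, and the upper constant is an effective number of strata. For an indefinite kernel, let $-\gamma/2$ be the smallest eigenvalue of the population smoother. If $\gamma<1$, then under mild conditions $J_N/N^\gamma$ has an almost surely positive limit, although both designs remain balanced. With one covariate and a unimodal kernel, $\gamma\le 2/3$ for every covariate distribution, and this bound is sharp.

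**Key words:** Adaptive design; Coupling; Covariate-adaptive randomization; Historical borrowing; Positive definite kernel.

## 1. Introduction

Kernel biased coin designs balance covariates by favoring the arm that is underrepresented among similar participants (Jiang, Ma, and Yin, 2018). Historical controls can enter such a rule as additional local control information (Jin et al., 2023). The RADISH design of Zhang et al. (2026) discounts this information according to its precision and its conflict with the concurrent data.

To analyze RADISH, Zhang et al. couple it with an oracle that uses the same random numbers and borrows nothing. The number $J_N$ of disagreements is a technical device in their argument. It also has a direct meaning: it counts the participants whose treatment was decided by the historical data. They obtain $J_N/N\to0$ by assuming, in their condition (C4), that the two sequences of allocation probabilities stay close. They obtain a logarithmic bound by assuming that the difference at step $i$ is of order $1/i$.

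It is not evident that the two designs stay close. A changed assignment alters the probabilities for later participants with similar covariates, which causes further changes. Under stratification, opposite changes cancel exactly. With continuous covariates they never do. Existing balance theory does not settle the matter, because it describes a single run of a design (Smith, 1984; Jiang et al., 2018; Hu and Zhang, 2020; Fang and Ma, 2026). The same is true of design stability in the sense of Sengupta et al. (2025).

We determine the growth of $J_N$ from conditions on the kernel and the data distribution. Positive definite kernels give a logarithmic bound with a sharp constant, and the Gaussian kernel attains this order. Indefinite kernels, including the Epanechnikov kernel, give a power law with an explicit exponent. To our knowledge, neither law has been established before.

Several ingredients have precedents. Comparing two systems under common noise is called damage spreading in statistical physics (Derrida and Weisbuch, 1987). Positive definiteness also decides the stability of iterated kernel smoothing (Cornillon, Hengartner, and Matzner-Løber, 2014), and kernel norms serve as potentials in online balancing (Dwivedi and Mackey, 2024). Eigenvalue exponents and martingale limits are familiar from urn models (Janson, 2004). Here the changes carry signs and can cancel, so the main difficulty is to prove lower bounds.

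Section 2 defines the coupling and states the main results. Section 3 treats designs with one covariate, and Section 4 discusses implications and limitations. Proofs are in the Supplementary Material.

## 2. Methodology: Coupling RADISH with Its Oracle

### 2.1 Notation and Overview

Participant $i$ has covariates $X_i\in\mathbb R^d$, control potential outcome $Y_i(0)$, and treatment indicator $Z_i$. The historical data and the bandwidth $h$ are fixed before enrollment. Write $k(x,y)=K_h(x-y)/K_h(0)$ for the kernel and $k_y=k(\cdot,y)$. The local arm masses are
$$
M_{z,n}(x)=\sum_{i\le n}\mathbf 1(Z_i=z)k(x,X_i),\qquad M_n=M_{0,n}+M_{1,n}.
$$

RADISH sets $Z_{n+1}=\mathbf 1\{U_{n+1}\le\phi_n(X_{n+1})\}$ for uniform variables $U_i$. It uses $\phi_n=1/2$ during a burn-in of fixed length, and afterwards
$$
\phi_n=\frac{(M_{0,n}+b_n)^2}{(M_{0,n}+b_n)^2+M_{1,n}^2},
\qquad
b_n=\frac{M_{0,n}}{\tilde n_n}\,\frac{\hat\sigma_n^2}{\mathrm{SE}_n^2}\;
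\omega\!\left(\frac{\bar Y_n-\theta}{\mathrm{SE}_n}\right).
\tag{1}
$$
The borrowed mass $b_n$ equals $(R_n^A-1)M_{0,n}$ in the notation of Zhang et al. Its components are as follows.

- $\theta(x)$ and $\hat\tau_H^2(x)$ are the historical reference and its variance.
- $\bar Y_n(x)$ and $\hat\sigma_n^2(x)$ are the kernel-weighted mean and variance of the concurrent control outcomes. The variance is floored at $\epsilon_v>0$.
- $\tilde n_n=\max\{M_{0,n}^2/\sum_{i\le n}(1-Z_i)k_{X_i}^2,\,5\}$ and $\mathrm{SE}_n^2=\hat\tau_H^2+\hat\sigma_n^2/\tilde n_n$.
- $\omega(t)=\min[1,\,e\max\{2\Phi(-|t|),\epsilon_c\}]$ is the conflict discount, with $\epsilon_c>0$.

We set $b_n(x)=0$ if $M_{0,n}(x)=0$, and $\phi_n(x)=1/2$ if $M_n(x)=0$.

The oracle applies (1) with $b_n=0$ to its own assignments $Z_i^\circ$, using the same $X_i$ and $U_i$. We say that a *change* occurs at $i$ if $Z_i\ne Z_i^\circ$, and define
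$$
J_N=\sum_{i\le N}\mathbf 1(Z_i\ne Z_i^\circ).
$$
Two conditions are assumed throughout.

**(A1) Sampling.** The pairs $(X_i,Y_i(0))$ are i.i.d. with $E\{Y_i(0)^4\}<\infty$. The covariate distribution $P$ has compact support $\mathcal X$. The $U_i$ are i.i.d. and independent of these pairs.

**(A2) Kernel and historical reference.** The kernel $k:\mathcal X^2\to[0,1]$ is symmetric and Lipschitz, with $k(x,x)=1$. The functions $\theta$ and $\hat\tau_H^2>0$ are continuous on $\mathcal X$.

No compatibility between historical and concurrent controls is assumed. Define
$$
q(x)=\int k_x\,dP,\qquad m=\int\frac{dP}{q},\qquad Sf(x)=\frac1{q(x)}\int k_xf\,dP .
$$
For the stratification kernel $k(x,y)=\mathbf 1(x=y)$ on a finite set, $m$ is the number of strata. In general we call $m$ the *effective number of strata*.

The population smoother $S$ is compact and self-adjoint on $L^2(q\,dP)$, with norm one. Put
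$$
\gamma=2\max\{0,\,-\min\operatorname{spec}(S)\}.
$$
Then $\gamma=0$ exactly when $k$ is positive definite on $\mathcal X$, meaning that all its Gram matrices are positive semidefinite.

Lemma S1 shows that if $\gamma<1$, both designs achieve local balance and $b_n$ converges uniformly to the positive continuous function
$$
b(x)=\frac{\int k_x^2\,dP}{q(x)}\,\frac{\max\{s^2(x),\epsilon_v\}}{\hat\tau_H^2(x)}\;
\omega\!\left(\frac{\bar\mu(x)-\theta(x)}{\hat\tau_H(x)}\right).
\tag{2}
$$
Here $\bar\mu(x)$ and $s^2(x)$ are the mean and variance of $Y(0)$ under the weight $k(x,X)/q(x)$.

### 2.2 Positive Definite Kernels: A Logarithmic Law

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. It is dense in $C(\mathcal X)$ for the Gaussian and stratification kernels.

**Theorem 1 (Sharp logarithmic upper bound).** *Suppose $k$ is positive definite.*

*(a) Almost surely,*
$$
\limsup_{N\to\infty}\frac{J_N}{\log N}\le m\Big(1+\inf_{\psi\in\mathcal H}\|b-\psi\|_\infty\Big).
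$$
*If $\mathcal H$ is dense in $C(\mathcal X)$, this bound equals $m$, and $\sum_{i\le N}(Z_i-Z_i^\circ)=o(\log N)$ almost surely.*

*(b) For the stratification kernel, let $\varrho_x$ be the fractional part of $b(x)/2$. Almost surely,*
$$
\frac{J_N}{\log N}\to\sum_{x\in\mathcal X}4\varrho_x(1-\varrho_x).
$$
*The bound $m$ is therefore attained when every $b(x)$ is an odd integer.*

*(c) If $b_n\le B$ for all $n$ and some constant $B$, as holds for bounded outcomes, then for every $N$,*
$$
E(J_N\mid X_1,\dots,X_N)\le\sum_{n<N}\min\Big\{2,\frac{1+2B}{M_n(X_{n+1})}\Big\}.
$$

By part (b), the rate under stratification is periodic in the borrowed mass and can vanish. A continuous covariate rules this out.

**(A3) Continuous component.** There is a constant $C$ such that every ball of radius $r\le1$ centered in $\mathcal X$ has probability between $r^d/C$ and $Cr$.

This condition allows finitely valued covariates together with one or more continuous covariates whose conditional density is bounded above and below on a box.

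**Theorem 2 (Exact order for the Gaussian kernel).** *Suppose $k$ is the Gaussian product kernel and (A3) holds. There is a constant $\kappa>0$, depending only on $P$ and $h$, such that almost surely*
$$
\kappa\le\liminf_{N\to\infty}\frac{J_N}{\log N}\le\limsup_{N\to\infty}\frac{J_N}{\log N}\le m .
$$

At a given bandwidth, the same two constants apply to a large compatible historical study and to one that is almost entirely discounted. By Theorem 1(a), asymptotically half of the changes move a participant *into* the control arm.

### 2.3 Indefinite Kernels: A Power Law

**(A4) Connectivity and no exact cancellation.** Any two points of $\mathcal X$ are joined by a finite chain in $\mathcal X$ with $k>0$ on every link. In addition, either $P\{y:k_y=k_x\}=0$ for every $x$, or $b/2$ is not a finite integer combination of the functions $k_x$.

**Theorem 3 (Power law and location of the changes).** *Suppose $0<\gamma<1$ and (A4) holds. There is a random function $\Xi$, almost surely nonzero, with $S\Xi=-(\gamma/2)\Xi$, such that for each Borel set $B$, almost surely*
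$$
N^{-\gamma}\,\#\{i\le N:X_i\in B,\ Z_i-Z_i^\circ=\pm1\}\to\int_B\max(\pm\Xi,0)\,dP .
$$
*In particular, $J_N/N^\gamma\to\int|\Xi|\,dP\in(0,\infty)$ almost surely.*

The exponent does not depend on the amount borrowed. Because $S1=1$, we have $\int\Xi q\,dP=0$, so $\Xi$ takes both signs. The changes therefore move participants toward treatment in some covariate regions and toward control in others.

Condition (C4) of Zhang et al. concerns $\Lambda_N=\sum_{i\le N}|\phi_{i-1}(X_i)-\phi^\circ_{i-1}(X_i)|$, the compensator of $J_N$. By (S1) below, $\Lambda_N/J_N\to1$ almost surely in Theorems 2 and 3. Under (A1)–(A3), the logarithmic rate they postulate for the Gaussian kernel is thus correct and cannot be improved. It does not extend to indefinite kernels.

## 3. Designs with One Covariate

With a single covariate and a unimodal kernel, the restriction $\gamma<1$ is automatic.

**Proposition 1 (Distribution-free bound on the exponent).** *If $d=1$ and $k(x,y)$ is a nonincreasing function of $|x-y|$, then $\gamma\le2/3$ for every $P$.*

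**Corollary 1 (Dichotomy).** *Suppose also that $P$ is atomless, $\mathcal X$ is an interval, and $k(x,y)<1$ for $x\ne y$. If $k$ is positive definite on $\mathcal X$, then $J_N=O(\log N)$ almost surely. Otherwise $0<\gamma\le2/3$, and $J_N/N^\gamma$ has an almost surely positive, finite limit.*

*Epanechnikov kernel.* Let $k(x,y)=\{1-(x-y)^2/h^2\}_+$. Three distinct points within distance $h$ of one another have Gram determinant $-2h^{-6}\prod_{i<j}(x_i-x_j)^2<0$. The power law in Corollary 1 therefore holds at every bandwidth for which RADISH is defined.

For uniform $P$, the Rayleigh quotient of $\cos(tx/h)$ tends to $3(\sin t-t\cos t)/t^3$ as $h\to0$. Taking $t=5.76$ gives $\gamma>0.17$ for small $h$.

*Ordinal covariate.* Take $L$ equally likely levels and $k(x,y)=\mathbf 1(|x-y|\le1)$. The Rayleigh quotient of $(-1)^x$ gives
$$
\gamma\ge\frac{2L-4}{3L-2}.
$$
Hence $2/3$ is the best constant in Proposition 1. For $L\ge6$ we have $\gamma\ge1/2$. Condition (C4) requires $\Lambda_N=o_p(N^{1/2})$, so with this kernel it fails for all but countably many $b$.

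## 4. Discussion

In the long run, the number of assignments changed by borrowing is governed by the feedback in the allocation rule. The historical data start the process, and the kernel and covariate distribution set its order of growth. This gives a reason to randomize with a positive definite kernel. The triangular kernel is available when compact support is wanted.

The same proofs apply to two concurrent-only runs that differ by one misassigned participant. Under stratification, that error changes exactly one later assignment. It changes a number of order $\log N$ in the setting of Theorem 2, and of order $N^\gamma$ in the indefinite case of Corollary 1.

Apart from Theorem 1(c), the results are asymptotic, with fixed historical data and bounded covariates. Lower-order terms depend on the amount borrowed and may dominate in small trials. We have not shown that $J_N/\log N$ converges for the Gaussian kernel, or that $\kappa$ is comparable to $m$. We also do not treat $\gamma\ge1$, which can occur with several covariates. For example, four independent fair binary covariates with the uniform kernel of Euclidean radius one give $\gamma=6/5$.

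# Supplementary Material

## Section S1. Overview

Section S2 proves balance and linearizes the coupling. Sections S3–S5 prove Theorems 1–3, and Section S6 proves the results for one covariate.

Let $\mathcal F_n$ be generated by the inputs $(X_i,Y_i(0),U_i)_{i\le n}$, and $\mathcal G_n$ by $\mathcal F_{n-1}$ and $(X_n,Y_n(0))$. A *run* is an assignment sequence generated from the inputs by (1), with or without borrowing. For a run without borrowing, $b_n=b=0$.

For a pair of runs, mark the second with primes and put
$$
\eta_i=Z_i-Z_i',\quad \delta_n=\phi_n-\phi_n',\quad F_n=\sum_{i\le n}\eta_ik_{X_i},\quad f_n=F_n-\frac{b-b'}2 .
$$
Unless stated otherwise, the pair is RADISH and its oracle. Given $\mathcal G_{n+1}$, the variable $\eta_{n+1}$ equals the sign of $\delta_n(X_{n+1})$ with probability $|\delta_n(X_{n+1})|$, and is zero otherwise.

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(q\,dP)$. The norms of $L^1(P)$ and $\mathcal H$ are $\|\cdot\|_1$ and $\|\cdot\|_k$. We write $q_0=\min_{\mathcal X}q>0$. Positive constants $c$ and $C$ may change from line to line.

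We use three standard martingale results.

1. If $0\le\chi_n\le C$ is adapted to a filtration $(\mathcal A_n)$, then almost surely (Freedman, 1973)
$$
\sum_{n\le N}\chi_n=\{1+o(1)\}\sum_{n\le N}E(\chi_n\mid\mathcal A_{n-1})+O(1).
\tag{S1}
$$
2. Martingale differences bounded in $L^p$ for some $p>1$ have averages tending to zero almost surely (Hall and Heyde, 1980, Theorem 2.18).
3. Suppose nonnegative adapted sequences satisfy $E(V_{n+1}\mid\mathcal F_n)\le V_n-\alpha_n+\beta_n$ with $\sum\beta_n<\infty$ almost surely. Then $V_n$ converges and $\sum\alpha_n<\infty$ almost surely (Robbins and Siegmund, 1971).

## Section S2. Balance and Linearization

Let $g(u)=2u/(1+u^2)$, so that $0\le g'\le2$ on $[-1,1]$. Put $c_n=b_nM_{1,n}/(M_n+b_n)$. After burn-in, and wherever $M_n>0$, rule (1) reads
$$
2\phi_n-1=-g(u_n),\qquad u_n=\frac{M_{1,n}-M_{0,n}-b_n}{M_n+b_n}=\frac{2(M_{1,n}-c_n)}{M_n}-1 .
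$$
All runs share $M_n$. The mean value theorem therefore gives, for some $\bar u_n$ between $u_n$ and $u_n'$,
$$
\delta_n=-g'(\bar u_n)\,\frac{F_n-c_n+c_n'}{M_n}.
\tag{S2}
$$

**Lemma S1 (Balance).** *If $\gamma<1$, there is a constant $a>0$ such that each run almost surely satisfies, for all large $n$,*
$$
\max_{z\in\{0,1\}}\|M_{z,n}/n-q/2\|_\infty\le n^{-a},\qquad \|b_n-b\|_\infty\le n^{-a}.
\tag{S3}
$$

*Proof.* Write $\varepsilon_n$ for any term whose supremum norm is almost surely $O(n^{-a})$ for some deterministic $a>0$.

We first record a uniform strong law. Let $\xi_i(x)$ be martingale differences whose supremum norms and Lipschitz constants are bounded in $L^2$. Doob's inequality on a net of mesh $N^{-1/(d+2)}$ gives
$$
E\max_{n\le N}\Big\|\sum_{i\le n}\xi_i\Big\|_\infty^2\le CN^{2-2/(d+2)}.
$$
The Borel–Cantelli lemma along powers of two then gives $n^{-1}\sum_{i\le n}\xi_i=\varepsilon_n$.

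Set $\zeta_n=n^{-1}\sum_{i=0}^{n-1}(2\phi_i-1)$. The uniform law gives
$$
M_n/n=q+\varepsilon_n,\qquad (M_{1,n}-M_{0,n})/n=qS\zeta_n+\varepsilon_n .
$$
Since $k\le1$, we have $\tilde n_n\ge M_{0,n}$. Hence $b_n\le C\{1+\max_{i\le n}Y_i(0)^2\}=O(n^{1/2})$ by (A1). It follows that $u_n=S\zeta_n+\varepsilon_n$ and, with $G_n=g(S\zeta_n)$,
$$
\zeta_{n+1}=\zeta_n-\frac{\zeta_n+G_n+\varepsilon_n}{n+1}.
$$

Let $S^-$ be the negative part of $S$, so that $|S|=S+2S^-$ and $\|S^-\|=\gamma/2$. Define $V_n=\langle\zeta_n,|S|\zeta_n\rangle$. Centorrino et al. (2023) use related spectrally weighted norms. Because $ug(u)\ge g(u)^2/2$,
$$
-\langle|S|\zeta_n,G_n\rangle\le-\tfrac12\|G_n\|^2+2\|S^-\zeta_n\|\,\|G_n\|\le2\|S^-\zeta_n\|^2\le\gamma V_n .
$$
Consequently,
$$
V_{n+1}\le\Big\{1-\frac{2(1-\gamma)}{n+1}\Big\}V_n+\frac{\varepsilon_n}{n},
$$
which implies $V_n=\varepsilon_n$.

Since $\|S\zeta_n\|^2\le V_n$, we obtain $\|2\phi_n-1\|=\varepsilon_n$, and averaging gives $\|\zeta_n\|=\varepsilon_n$. Then $\|S\zeta_n\|_\infty\le C\|\zeta_n\|$ yields $\phi_n=1/2+\varepsilon_n$.

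A second use of the uniform law shows that, for $j\in\{1,2\}$ and $l\in\{0,1,2\}$,
$$
\frac1n\sum_{i\le n}(1-Z_i)k(x,X_i)^jY_i(0)^l=\tfrac12E\{k(x,X)^jY(0)^l\}+\varepsilon_n .
$$
Substituting these limits into (1), and using that $\omega$ is Lipschitz, gives $b_n=b+\varepsilon_n$. Decreasing $a$ absorbs the random constants. ∎

Call a run *regular at $n$* if (S3) holds. Let $e_n=n^{-a/2}$.

**Lemma S2 (Linearization).** *There is a deterministic $n_*\ge2$, beyond the burn-in and with $\sum_{n\ge n_*}e_n/n\le1$, such that any two runs regular at $n\ge n_*$ satisfy, pointwise,*
$$
|n\delta_n+2f_n/q|\le e_n(1+|f_n|),
\tag{S4}
$$
*and hence*
$$
|f_n|-e_n\le n|\delta_n|\le3|f_n|/q_0+e_n .
\tag{S5}
$$

*Proof.* Regularity gives $g'(\bar u_n)=2+O(n^{-a})$, $M_n/n=q+O(n^{-a})$, and $c_n-c_n'=(b-b')/2+O(n^{-a})$, with deterministic constants. Substitute these into (S2). ∎

For a starting time $n_0\ge n_*$, let $\tau$ be the first $n\ge n_0$ at which one of the two runs is irregular. For RADISH and its oracle, Lemma S1 gives $\Pr(\tau=\infty)\to1$ as $n_0\to\infty$.

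**Lemma S3 (No exact cancellation).** *Under the assumptions of Theorem 2 or Theorem 3, almost surely $f_n\ne0$ for every $n$, and $J_N\to\infty$.*

*Proof.* The first claim is immediate if $b/2$ is not an integer combination of the $k_x$. In the remaining cases the random function $k_X$ has no atoms. We have $f_0=-b/2\ne0$. If $f_n\ne0$, then $f_{n+1}=0$ requires $k_{X_{n+1}}=\pm f_n$, which has probability zero.

If there were finitely many changes, $f_n$ would eventually equal a fixed nonzero continuous function. Then $\sum_n\|\delta_n\|_1=\infty$ by (S5), contradicting (S1). ∎

## Section S3. The Logarithmic Upper Bound

*Proof of Theorem 1.* Fix $\psi\in\mathcal H$. Put $Q_n=\|F_n-\psi/2\|_k^2$ and $y_n=|F_n-c_n|(X_{n+1})$. Suppose that a constant $A$ satisfies $1+\|2c_n-\psi\|_\infty\le A$.

By (S2), a nonzero $\eta_{n+1}$ has the sign opposite to $(F_n-c_n)(X_{n+1})$. The reproducing property therefore gives
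$$
Q_{n+1}-Q_n=2\eta_{n+1}(F_n-\psi/2)(X_{n+1})+|\eta_{n+1}|\le|\eta_{n+1}|(A-2y_n).
$$
Thus
$$
A|\eta_{n+1}|+Q_{n+1}-Q_n\le\chi_{n+1}:=2|\eta_{n+1}|(A-y_n)_+ .
\tag{S6}
$$
We have $0\le\chi_{n+1}\le2A$. By (S2) again,
$$
E(\chi_{n+1}\mid\mathcal G_{n+1})\le\frac{4y_n(A-y_n)_+}{M_n(X_{n+1})}\le\frac{A^2}{M_n(X_{n+1})}.
\tag{S7}
$$

(a) By Lemma S1, any $A>1+\|b-\psi\|_\infty$ is valid for all large $n$, and $\int dP/M_n\sim m/n$. Summing (S6) and applying (S1) and (S7) gives
$$
AJ_N+Q_N\le\{1+o(1)\}A^2m\log N .
$$
This proves the bound, and also $\|F_N\|_k^2=O(\log N)$.

If $\mathcal H$ is dense, choose $\psi_1\in\mathcal H$ with $\|1-\psi_1\|_\infty\le\epsilon$. Then
$$
\Big|\sum_{i\le N}\eta_i\Big|\le\|F_N\|_k\|\psi_1\|_k+\epsilon J_N .
$$
Divide by $\log N$, let $N\to\infty$, and then let $\epsilon\to0$.

(b) Fix a stratum $x$. Each change there moves the integer $F_n(x)$ one step in the direction of $c_n(x)$, and $c_n(x)\to b(x)/2$. Hence $f_n(x)$ is bounded. By (S4), the next participant causes a change in this stratum with conditional probability $\{2|f_n(x)|+o(1)\}/n$.

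Suppose $\varrho=\varrho_x>0$. Then $f_n(x)$ eventually alternates between $-\varrho$ and $1-\varrho$. Let $T_-$ and $T_+$ be the sums of $1/n$ over the times $n\le N$ spent at these two values. By (S1), the numbers of upward and downward steps are $2\varrho T_-$ and $2(1-\varrho)T_+$, up to $o(\log N)$. These numbers differ by $O(1)$, and $T_-+T_+\sim\log N$. Each is therefore asymptotic to $2\varrho(1-\varrho)\log N$.

If $\varrho=0$, then eventually $f_n(x)\in\{-1,0,1\}$, and every second change is a departure from zero. Departures have probability $o(1/n)$, so there are $o(\log N)$ changes.

(c) Take $\psi=0$ and $A=1+2B$, which is valid because $0\le c_n\le B$. No change occurs during burn-in or when $M_n(X_{n+1})=0$. Bound (S7) remains true after conditioning on all covariates. Sum (S6) from $Q_0=0$ and take conditional expectations. ∎

## Section S4. The Logarithmic Lower Bound

Changes arrive at a rate comparable to $\|f_n\|_1/n$, so we must show that near-cancellation is rare. Constants $c$ and $C$ in this section depend only on $P$ and $h$.

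**Lemma S4 (Separation of Gaussian kernels).** *Under the assumptions of Theorem 2, let $\beta=1/(8d+8)$. For all $x,y,x',y'\in\mathcal X$,*
$$
|x-y|\le C\|k_x-k_y\|_1,
\tag{S8}
$$
$$
\min(|x'-x|,|x'-y|)\le C\|k_{x'}+k_{y'}-k_x-k_y\|_1^\beta .
\tag{S9}
$$

*Proof.* Rescale so that $k(x,y)=e^{-|x-y|^2/2}$.

Since $k$ is bounded below on $\mathcal X^2$, we have $|k_x-k_y|\ge c|\log k_x-\log k_y|$. The difference of logarithms is affine with gradient $x-y$, a vector parallel to the affine hull of $\mathcal X$. The affine functions on that hull form a finite-dimensional space on which $\|\cdot\|_1$ is a norm. Equivalence of norms gives (S8).

For (S9), let $G=k_{x'}+k_{y'}-k_x-k_y$, and let $r$ be the left side of (S9). Polynomial multiples of $e^{-|z|^2/2}$ belong to $\mathcal H$. Hence $\psi(z)=|z-x|^2|z-y|^2e^{-|z|^2/2}$ has $\|\psi\|_k\le C$, and
$$
cr^4\le\psi(x')+\psi(y')=\langle G,\psi\rangle_k\le C\|G\|_k .
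$$
The reproducing property gives $\|G\|_k^2\le4\|G\|_\infty$. Since $G$ is bounded and Lipschitz, (A3) gives $\|G\|_1\ge c\|G\|_\infty^{d+1}$. Combining the three bounds proves (S9). ∎

*Proof of Theorem 2.* The upper bound follows from Theorem 1(a). For the lower bound, fix $n_0\ge n_*$. Let $t_0=n_0$, and let $t_1<t_2<\cdots$ be the later times of change, which are finite by Lemma S3. Define
$$
f^{(j)}=f_{t_j},\qquad T_j=\sum_{t_j\le n<t_{j+1}\wedge\tau}\frac1n .
$$
Every event concerning $f^{(j)}$ is understood to include $\{t_j<\tau\}$. Outside this event, $T_j=0$.

*Step 1: one transition.* Condition on $\mathcal F_{t_j}$, with $t_j<\tau$. Write $f=f^{(j)}$ and $r=\|f\|_1>0$. The lower bound in (S5) gives $\Pr(T_j>t)\le\exp\{1-r(t-1)\}$. Hence
$$
E\,T_j^p\le C(1+r^{-p}),\qquad1\le p\le2 .
\tag{S10}
$$
Summing the upper bound in (S5) over the waiting period, and using (S10), gives for Borel sets $B$
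$$
\Pr(t_{j+1}<\tau,\ X_{t_{j+1}}\in B)\le C\Big\{P(B)+\frac{\int_B|f|\,dP}{\min(1,r)}\Big\}.
\tag{S11}
$$

*Step 2: near-cancellation.* Let $\ell(f)=\inf_{x\in\mathcal X,\,s=\pm1}\|f+sk_x\|_1$. Under the same conditioning, we claim that for $0<\epsilon\le1$,
$$
\Pr(\|f^{(j+1)}\|_1<\epsilon)\le C\epsilon\,\mathbf 1\{\ell(f)<\epsilon\},
\tag{S12}
$$
$$
\Pr\{\ell(f^{(j+1)})<\epsilon\}\le C\epsilon^\beta/\min(1,r).
\tag{S13}
$$

The event in (S12) is impossible if $\ell(f)\ge\epsilon$, and we may assume $\epsilon<q_0/2$. Fix a sign $s$, and suppose that $B=\{x:\|f+sk_x\|_1<\epsilon\}$ contains a point $x_0$. Then $r\ge q_0/2$ and $\int_B|f|\,dP\le P(B)+\epsilon$. By (S8), $B$ lies within $C\epsilon$ of $x_0$, so $P(B)\le C\epsilon$ by (A3). Now (S11), summed over $s$, gives (S12).

For (S13), fix signs $s,s'$. Let $B$ be the set of $x$ for which some $y$ satisfies $\|f+sk_x+s'k_y\|_1<\epsilon$. If $B$ is nonempty, fix one such pair $(x_0,y_0)$. Then $\int_B|f|\,dP\le2P(B)+\epsilon$. Any other such pair $(x,y)$ satisfies
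$$
\|s(k_x-k_{x_0})+s'(k_y-k_{y_0})\|_1<2\epsilon .
$$
If $s'=s$, then (S9) places $x$ within $C\epsilon^\beta$ of $x_0$ or $y_0$. If $s'=-s$, it places $x$ within $C\epsilon^\beta$ of $x_0$ or $y$. The last possibility implies $r\le C\epsilon^\beta$, in which case (S13) is trivial. Otherwise $P(B)\le C\epsilon^\beta$, and (S11), summed over the signs, gives (S13).

*Step 3: three transitions.* Apply (S12), (S13), and (S12) in turn. Conditionally on $\mathcal F_{t_j}$,
$$
\begin{aligned}
\Pr(\|f^{(j+3)}\|_1<\epsilon)&\le C\epsilon\Pr\{\ell(f^{(j+2)})<\epsilon\}\\
&\le C\epsilon\big\{\epsilon^{\beta/2}+\Pr(\|f^{(j+1)}\|_1<\epsilon^{\beta/2})\big\}\le C\epsilon^{1+\beta/2}.
\end{aligned}
$$
With $p=1+\beta/4$, this bound and (S10) give $E(T_{j+3}^p\mid\mathcal F_{t_j})\le C_0$, where $C_0\ge1$ depends only on $P$ and $h$.

The variable $T_{j+3}$ is $\mathcal F_{t_{j+4}}$-measurable. The martingale strong law on each residue class modulo four therefore gives $\limsup_j j^{-1}\sum_{i\le j}T_i\le C_0$ almost surely. On $\{\tau=\infty\}$ we have $\log(N/n_0)\le\sum_{j\le J_N}T_j$, so $\liminf J_N/\log N\ge1/C_0$. Letting $n_0\to\infty$ proves the theorem with $\kappa=1/C_0$. ∎

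## Section S5. The Power Law

Assume $0<\gamma<1$. Let $\Pi$ be the orthogonal projection onto the finite-dimensional eigenspace of $S$ for the eigenvalue $-\gamma/2$. Put $v_n=f_n/q$.

### S5.1 Existence of the Limit

**Lemma S5 (Growth of the leading component).** *Consider two runs from time $n_0\ge n_*$ onward, with arbitrary assignments up to that time. Let $\pi_n=\prod_{i=n_0}^{n-1}(1+\gamma/i)$. There is a random $w_\infty$ in the range of $\Pi$ such that $v_n/\pi_n\to w_\infty$ almost surely on $\{\tau=\infty\}$. Conditionally on $\mathcal F_{n_0}$,*
$$
E\|w_\infty\|^2\le C(1+\|v_{n_0}\|^2),\qquad
\|Ew_\infty-\Pi v_{n_0}\|\le Ce_{n_0}(1+\|v_{n_0}\|),
$$
*where $C$ does not depend on $n_0$.*

*Proof.* The increment $v_{n+1}-v_n=\eta_{n+1}k_{X_{n+1}}/q$ has conditional mean $S\delta_n$. For $n<\tau$, Lemma S2 therefore gives
$$
v_{n+1}=(I-2S/n)v_n+r_n+\xi_{n+1},
$$
where $r_n$ is $\mathcal F_n$-measurable, $\xi_{n+1}$ is a martingale difference, and
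$$
\|r_n\|\le\frac{e_n}n(1+\|v_n\|),\qquad E(\|\xi_{n+1}\|^2\mid\mathcal F_n)\le\frac Cn(1+\|v_n\|).
$$

Set $A_n=(I-2S/n)/(1+\gamma/n)$. This operator is the identity on the range of $\Pi$. Since $-\gamma/2$ is isolated in the spectrum, $A_n$ has norm at most $1-c/n$ on the orthogonal complement. Define
$$
w_{n_0}=v_{n_0},\qquad w_{n+1}=A_nw_n+\mathbf 1(n<\tau)\,\frac{r_n+\xi_{n+1}}{\pi_{n+1}}.
$$
Then $w_n=v_n/\pi_n$ for $n\le\tau$.

Put $\alpha_n=e_n/n+1/(n\pi_n)$. Since $\pi_n\ge(n/n_0)^\gamma$, the sum $\sum_{n\ge n_0}\alpha_n$ is bounded uniformly in $n_0$. The estimates above give
$$
E(1+\|w_{n+1}\|^2\mid\mathcal F_n)\le(1+C\alpha_n)(1+\|w_n\|^2),
$$
and hence $\sup_nE\|w_n\|^2\le C(1+\|v_{n_0}\|^2)$.

It follows that $\Pi w_n-\Pi v_{n_0}$ is the sum of an $L^2$-bounded martingale and a series whose expected total norm is at most $Ce_{n_0}(1+\|v_{n_0}\|)$. Thus $\Pi w_n$ converges to a limit $w_\infty$ satisfying both stated bounds.

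The remainder $w_n^\perp=w_n-\Pi w_n$ satisfies
$$
E(\|w_{n+1}^\perp\|^2\mid\mathcal F_n)\le(1-c/n)\|w_n^\perp\|^2+C\alpha_n(1+\|w_n\|^2).
$$
By the Robbins–Siegmund theorem, $\|w_n^\perp\|^2$ converges and $\sum_n\|w_n^\perp\|^2/n<\infty$. Its limit is therefore zero. ∎

### S5.2 Positivity of the Limit

At a change, the RADISH run had a substantial probability of agreeing with the oracle instead. If its two possible continuations separate, they cannot both stay close to the oracle. The next lemma makes this precise. It resembles finite-energy arguments in percolation (Newman and Schulman, 1981).

Let $\mathcal R_n(z)$ be the RADISH run whose $n$th assignment is forced to equal $z$, and define the oracle run $\mathcal O_n(z)$ likewise. Let "*separated at $n$*" be any measurable symmetric relation between runs with the following triangle property: if two runs are separated at $n$, then any third run is separated at $n$ from at least one of them.

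**Lemma S6 (Comparison of continuations).** *Let $B$ be a Borel set and $p_0>0$. Suppose that for all large $n$, on $\{X_n\in B\}$, the following event has probability at least $p_0$ given $\mathcal G_n$: the runs $\mathcal R_n(1)$ and $\mathcal R_n(0)$ are separated at $n$, or one of them is irregular at some time $i\ge n$.*

*Then, almost surely, if infinitely many changes have $X_i\in B$, RADISH and its oracle are separated at infinitely many $n$.*

*Proof.* Let $p_n(z,z^\circ)$ be the probability, given $\mathcal G_n$, that $\mathcal R_n(z)$ is separated at $n$ from $\mathcal O_n(z^\circ)$ or is irregular at some $i\ge n$. By the triangle property, for large $n$ and either value of $z^\circ$,
$$
p_n(0,z^\circ)+p_n(1,z^\circ)\ge p_0\quad\text{on }\{X_n\in B\}.
\tag{S14}
$$

Let $I_n$ indicate the corresponding event for the actual RADISH and oracle runs. The forced runs do not depend on $U_n$, so
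$$
E(I_n\mid\mathcal F_n)=p_n(Z_n,Z_n^\circ).
$$
By Lemma S1, for large $n$ each of the outcomes $Z_n=Z_n^\circ=0$ and $Z_n=Z_n^\circ=1$ has probability at least $1/3$ given $\mathcal G_n$. Hence
$$
E(I_n\mid\mathcal G_n)\ge\tfrac13\max_zp_n(z,z).
$$

Consider the event that the actual runs are separated at only finitely many $n$. There $I_n\to0$ almost surely, by Lemma S1. Apply Lévy's martingale convergence theorem to $\sup_{j\ge l}I_j$ and let $l\to\infty$. This shows that both conditional expectations tend to zero almost surely on that event, so
$$
p_n(Z_n,Z_n^\circ)+p_n(Z_n^\circ,Z_n^\circ)\to0 .
$$
At a change, this sum is the left side of (S14) with $z^\circ=Z_n^\circ$. Only finitely many changes can therefore have $X_n\in B$. ∎

*Proof of Theorem 3.* The ratio $\pi_n/n^\gamma$ has a positive limit. Letting $n_0\to\infty$ in Lemma S5 shows that $n^{-\gamma}v_n$ converges almost surely to some $v_\infty$ in the range of $\Pi$.

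Put $\Xi=-2v_\infty/\gamma$. By (S4), $n^{1-\gamma}\delta_n\to\gamma\Xi$ in $L^2$. A change of sign $\pm1$ with covariates in $B$ has conditional probability $\int_B\max(\pm\delta_n,0)\,dP$. The stated limits now follow from (S1).

It remains to prove $\Pr(\Xi=0)=0$. Call $x\in\mathcal X$ *quiet* if it has a neighborhood in which, almost surely on $\{\Xi=0\}$, only finitely many changes occur.

*Step 1: some point is quiet.* For $\psi$ in the range of $\Pi$,
$$
\langle k_x/q,\psi\rangle=-(\gamma/2)q(x)\psi(x).
$$
The open set $B=\{x:\|\Pi(k_x/q)\|>\epsilon\}$ is therefore nonempty for some $\epsilon>0$.

Call two runs separated, at every $n$, if $i^{-\gamma}\|F_i\|\not\to0$. This relation has the triangle property. The pair $\mathcal R_n(1),\mathcal R_n(0)$ has $v_n=k_{X_n}/q$, which is bounded. For $X_n\in B$ and large $n$, Lemma S5 with $n_0=n$ and the Cauchy–Schwarz inequality give, conditionally on $\mathcal G_n$,
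$$
\Pr(w_\infty\ne0)\ge\frac{\|Ew_\infty\|^2}{E\|w_\infty\|^2}\ge c\epsilon^2 .
$$
On $\{w_\infty\ne0\}$, either the pair is separated or one of its runs becomes irregular. On $\{\Xi=0\}$, the actual runs are not separated. Lemma S6 shows that every point of $B$ is quiet.

*Step 2: quiet points propagate.* Let $y$ be quiet with neighborhood $B'$, and suppose $k(x,y)>0$. For some $\epsilon>0$, the open set $B=\{z:\int_{B'}k_z\,dP>\epsilon\}$ contains $x$.

Now call two runs separated at $n$ if they disagree at some $i>n$ with $X_i\in B'$. This relation also has the triangle property. Let $X_n\in B$ with $n$ large. As long as $\mathcal R_n(1)$ and $\mathcal R_n(0)$ remain regular and have no further disagreement, $f_i=k_{X_n}$. During this period, (S5) gives
$$
\int_{B'}|\delta_i|\,dP\ge\frac{\epsilon}{2i},\qquad\int|\delta_i|\,dP\le\frac4{q_0i}.
$$
The first bound is not summable, so the period ends almost surely. Given that it ends with a disagreement, that disagreement lies in $B'$ with probability at least $\epsilon q_0/8$. Lemma S6 thus applies with $p_0=\epsilon q_0/8$.

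Since $y$ is quiet, on $\{\Xi=0\}$ the actual runs are separated at only finitely many $n$. Hence $x$ is quiet.

*Step 3: conclusion.* By connectivity, every point is quiet. By compactness, there are almost surely only finitely many changes on $\{\Xi=0\}$. Lemma S3 then gives $\Pr(\Xi=0)=0$. ∎

## Section S6. The Spectral Bound for One Covariate

The extremal argument below follows the approach to distribution-free small-ball inequalities of Alon and Yuster (1995) and Siegmund-Schultze and von Weizsäcker (2007).

*Proof of Proposition 1.* For finite measures on $\mathcal X$, write $[\mu,\nu]=\iint k\,d\mu\,d\nu$. We claim that
$$
\Psi(\mu,\nu):=[\mu,\mu]+[\nu,\nu]-[\mu,\nu]\ge0 .
\tag{S15}
$$
By continuity of $k$, it suffices to consider measures on a fixed finite set. On that set, $k$ is a nonnegative combination of kernels $\mathbf 1(|x-y|\le r)$, so we may assume it is one of them. Put $B_x=[x-r,x+r]$.

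Suppose that the minimum of $\Psi$ over pairs of total mass one is negative. At a minimizer, the derivative with respect to each positive mass equals $2\Psi<0$. Thus $2\mu(B_x)<\nu(B_x)$ at every atom of $\mu$, and $2\nu(B_x)<\mu(B_x)$ at every atom of $\nu$.

Let $w$ be the largest mass that either measure gives to a closed interval of length $r$. By symmetry, suppose $\mu$ attains it, and choose an atom $x$ of $\mu$ in that interval. Then $\mu(B_x)\ge w$ and $\nu(B_x)\le2w$, a contradiction. This proves (S15).

For $f\in L^2(q\,dP)$, let $d\mu=f^+dP$ and $d\nu=f^-dP$. Since $\|S\|=1$,
$$
3\langle f,Sf\rangle+\|f\|^2\ge3\langle f,Sf\rangle+\langle|f|,S|f|\rangle=4\Psi(\mu,\nu)\ge0 .
$$
The spectrum of $S$ is therefore bounded below by $-1/3$, so $\gamma\le2/3$. ∎

*Proof of Corollary 1.* The positive definite case is Theorem 1(a). Otherwise $0<\gamma\le2/3$ by Proposition 1. The kernel is positive near the diagonal and $\mathcal X$ is an interval, which gives connectivity. Also, $k_x=k_y$ forces $k(x,y)=1$ and hence $x=y$. Since $P$ is atomless, (A4) holds and Theorem 3 applies. ∎
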